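# Annealed Kernel Stein Discrepancy Descent Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein Discrepancy (KSD) Descent approximates an unnormalized distribution $\pi$ on $\mathbb R^d$ by gradient descent on the positions of $N$ particles. Korba et al. (2021), who introduced it, found that it can stall in spurious local minima and that annealing sometimes removes them. We prove that annealing works. With a fixed kernel, a constant step-size and a number of temperatures independent of $N$, the last iterate has squared KSD $O(1/N)$ with high probability. No noise is injected and nothing is assumed about the trajectory. The result holds for the inverse multiquadric (IMQ) kernel and a dense class of multimodal targets with Gaussian tails. It also holds for tilted Matérn kernels of any bandwidth and every smooth dissipative potential with bounded derivatives of order two and higher, where the rate improves to $o(1/N)$. In both settings there are targets for which the algorithm without annealing collapses to a point for every $N$. For a standard Gaussian target and the IMQ kernel, annealing is unnecessary and our bounds are explicit and polynomial in $d$.

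## 1 Introduction

Bayesian inference requires approximating a distribution $\pi\propto e^{-V}$ whose normalizing constant is unknown but whose score $s=-\nabla V$ is available. One approach is to minimize a dissimilarity to $\pi$ over empirical measures. The Kernel Stein Discrepancy (Liu et al., 2016; Chwialkowski et al., 2016; Gorham & Mackey, 2017) suits this purpose. Given a positive semi-definite kernel $k$, it is defined by

$$\mathrm{KSD}^2(\mu|\pi)=\iint k_\pi\,d\mu\,d\mu,$$
$$k_\pi(x,y)=s(x)\cdot s(y)\,k+s(x)\cdot\nabla_2k+s(y)\cdot\nabla_1k+\nabla_1\cdot\nabla_2k,$$

so it can be evaluated exactly on particles.

Korba et al. (2021) proposed to minimize it by gradient methods and identified two obstacles. The loss is not strongly convex even at $\pi$, and particles can be caught near critical points of $V$ where $\pi$ has almost no mass. Following Wenliang (2020), they first ran the algorithm on a flattened target. This repaired a Gaussian mixture example but not independent component analysis, and came with no guarantee. We ask whether annealing makes KSD Descent a consistent sampler.

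**Related works.** The KSD is a Maximum Mean Discrepancy (MMD) with kernel $k_\pi$. General convergence results for MMD flows with smooth kernels assume a bound along the trajectory (Arbel et al., 2019; Chen et al., 2025) or modify the velocity field (Tian et al., 2026). Chizat et al. (2026) prove convergence on the torus, globally for the Coulomb kernel and locally for smoother Sobolev kernels. Rosenzweig et al. (2026) obtain conditional convergence for energy kernels on $\mathbb R^d$. We know of no earlier guarantee for annealed KSD Descent, or for KSD Descent with the IMQ kernel, even for a Gaussian target.

**Contributions.** We first show that, for a Gaussian target and the IMQ kernel, the Kullback–Leibler divergence (KL) decreases along the KSD flow. This gives global convergence (Theorem 1). For multimodal targets global convergence is false (Proposition 3). We prove instead that, below a fixed level of the loss, KL plus a multiple of $\mathrm{KSD}^2$ is a Lyapunov functional (Proposition 7). That level is independent of $N$ and uniform along the annealing path. Finitely many temperatures therefore keep the particles below it, which gives our main result (Theorem 2).

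Section 2 collects the background. Section 3 states the convergence results, and Section 4 gives the estimates behind them. The remaining proofs are in the Appendix.

## 2 Background

### 2.1 Notations

We set $\langle x\rangle=(1+|x|^2)^{1/2}$, write $D^2$ for the Hessian and $\hat h$ for the Fourier transform, and identify measures with their densities. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$. The norm and inner product of $\mathcal H_k$ and of its powers are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The dual norm, on measures and distributions, is $\|\cdot\|_*$. Thus $\mathrm{MMD}(\mu,\pi)=\|\mu-\pi\|_*$.

For $X=(x^1,\dots,x^N)$ we put $\mu_X=\frac1N\sum_i\delta_{x^i}$ and $m(X)=\int\langle x\rangle^2d\mu_X$. Constants $c,C>0$ may change from line to line. They never depend on $N$, on the particles, or on the annealing parameter $\theta$ introduced below.

### 2.2 Kernel Stein Discrepancy

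Let $\mathcal Ah=\operatorname{div}h+s\cdot h$ be the Stein operator, and define

$$g_\mu=\int\big(k(x,\cdot)s(x)+\nabla_1k(x,\cdot)\big)d\mu(x),\qquad f_\mu=\mathcal Ag_\mu=\int k_\pi(x,\cdot)\,d\mu(x).$$

By the reproducing property,

$$\langle g_\mu,h\rangle=\int\mathcal Ah\,d\mu\quad(h\in\mathcal H_k^d),\qquad \mathrm{KSD}(\mu|\pi)=\|g_\mu\|=\|\nabla\mu+\mu\nabla V\|_*.\tag{1}$$

The particle loss is $F(X)=\frac12\mathrm{KSD}^2(\mu_X|\pi)$. Its derivatives are

$$\nabla_{x^i}F=\tfrac1N\nabla f_{\mu_X}(x^i),\qquad D^2F=\tfrac1N\operatorname{diag}\big(D^2f_{\mu_X}(x^i)\big)+G.\tag{2}$$

Here $G=N^{-2}[\nabla_1\nabla_2k_\pi(x^i,x^j)]_{ij}\succeq0$ is the Gram matrix of the partial derivatives of $X\mapsto g_{\mu_X}$.

### 2.3 Lyapunov analysis through the entropy

The KSD flow is $\partial_t\mu_t=\operatorname{div}(\mu_t\nabla f_{\mu_t})$. Let $L=\Delta-\nabla V\cdot\nabla$. Along a characteristic, $\log(\mu_t/\pi)$ has time derivative $Lf_{\mu_t}$. Hence the time derivatives of $\frac12\mathrm{KSD}^2$ and of KL are $-\mathcal D$ and $-\mathcal E$, where

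$$\mathcal D(\mu)=\int|\nabla f_\mu|^2d\mu,\qquad\mathcal E(\mu)=-\int Lf_\mu\,d\mu.$$

Both make sense for empirical measures. By (2),

$$\mathcal D(\mu_X)=N|\nabla F|^2,\qquad\Delta F-\sum_i\nabla V(x^i)\cdot\nabla_{x^i}F=-\mathcal E(\mu_X)+\operatorname{tr}G.\tag{3}$$

The operators $a_i=\partial_i-\partial_iV$ commute with each other, $[\partial_j,a_i]=-\partial_{ij}V$, and $L=\sum_ja_j\partial_j$. It follows that $L\mathcal A=\mathcal A\mathcal G$, where $\mathcal Gh=Lh-D^2V\,h$. By (1),

$$\mathcal E(\mu)=-\langle g_\mu,\mathcal Gg_\mu\rangle\qquad\text{whenever }\mathcal Gg_\mu\in\mathcal H_k^d.\tag{4}$$

## 3 Sampling by annealed optimization of the KSD

### 3.1 Continuous time dynamics for a Gaussian target

The IMQ kernel recommended by Gorham & Mackey (2017) is

$$k(x,y)=\phi_b(x-y),\qquad\phi_b(z)=(1+|z|^2/\sigma^2)^{-b},\qquad\sigma>0,\quad0<b<1.\tag{5}$$

**Theorem 1.** Let $\pi=\mathcal N(0,I_d)$ and let $k$ be given by (5). Let $\mu_0$ have compact support and $H_0=\mathrm{KL}(\mu_0|\pi)<\infty$. Then the KSD flow exists for all time, and

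$$4(1-b)\,\mathrm{MMD}^2(\mu_t,\pi)\le\mathrm{KSD}^2(\mu_t|\pi)\le\frac{H_0}{(1-b)\,t}.$$

For the usual choice $b=\frac12$, $\sigma=1$, the particle flow $\dot X_t=-N\nabla F(X_t)$ with $X_0\sim\mu_0^{\otimes N}$ satisfies, for all $t>0$ and $N\ge1$,

$$\mathbb E\,\mathrm{KSD}^2(\mu_{X_t}|\pi)\le(2H_0+7d)\Big(\frac1t+\frac{4d}N\Big).$$

The proof is in Appendix A.6.

### 3.2 Discrete time and multimodal targets

Given a starting potential $V_0$, we use the path

$$V_\theta=(1-\theta)V_0+\theta V,\qquad\pi_\theta\propto e^{-V_\theta},\qquad\theta\in[0,1].$$

A subscript $\theta$ on $s,\mathcal A,\mathcal G,F,\mathcal D,\mathcal E$ means that $V$ is replaced by $V_\theta$. We work in either of two settings.

**(A) IMQ kernel.**
- The kernel is (5).
- $V(x)=\frac a2|x|^2+U(x)$, where $a>0$ and $|\hat U(\xi)|\le Ce^{-\rho|\xi|}$ for some $\rho>\sigma/2$.
- $V_0=\beta_0V$ with $0<\beta_0\le\beta_*$, where $\beta_*=\beta_*(k,V)\in(0,1]$ is given by Lemma 5.
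- The initial law $\mu_0$ is any law such that $d\mu_0/d\pi_0$ is bounded.

**(B) Tilted Matérn kernel.**
- $k(x,y)=w(x)\phi(x-y)w(y)$, where $w(x)=e^{\langle x\rangle}$ and $\hat\phi(\xi)=(1+\sigma^2|\xi|^2)^{-r}$. The bandwidth $\sigma>0$ is arbitrary and $r>d/2+3$ is an integer.
- $V$ is smooth, each of its derivatives of order at least two is bounded, and $x\cdot\nabla V(x)\ge c|x|^2-C$.
- $\mu_0=\pi_0$ is any nondegenerate Gaussian.

In (A), annealing multiplies the score by a factor that increases from $\beta_0$ to $1$, as in Korba et al. (2021). There is no smallness condition on $U$. Every finite sum of Gaussian bumps is allowed at every bandwidth, and the resulting targets are dense in total variation among all densities. We set $w\equiv1$ in this setting.

Tilted kernels as in (B) go back to Huggins & Mackey (2018). This setting contains all finite Gaussian mixtures with a common covariance, as well as logistic and Student regression posteriors with a Gaussian prior.

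> **Algorithm 1 (Annealed KSD Descent).**
> **Input:** $X\sim\mu_0^{\otimes N}$, integers $J,n\ge1$, step-size $\gamma$.
> **For** $j=0,\dots,J$: repeat $n$ times $X\leftarrow X-\gamma\nabla F_{j/J}(X)$.
> **Return** $\mu^{\rm out}=\mu_X$.

By (2), each stage corresponds to running the flow for a time $T=n\gamma/N$.

**Theorem 2.** Assume (A) or (B). There exist $J_0$ and $\gamma_0>0$ such that, for every $J\ge J_0$ and $0<\gamma\le\gamma_0$, there is a constant $C$ with the following property. For all $N,n$ with $C\le T\le N$, with probability at least $1-C/N$,

$$\mathrm{KSD}^2(\mu^{\rm out}|\pi)+\mathrm{MMD}^2(\mu^{\rm out},\pi)\le C/T.$$

Under (B), the right side can be replaced by $\delta(T)/T$, where $\delta$ is independent of $N$ and $\delta(T)\to0$ as $T\to\infty$.

Taking $T$ of order $N$ gives the Monte Carlo rate under (A). Under (B) it gives a strictly faster rate, since $N$ independent draws from $\pi$ have expected squared KSD equal to $N^{-1}\int k_\pi(x,x)\,d\pi$. The initialization is the only source of randomness. The proof is in Appendix A.5.

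Without annealing, the algorithm can fail however many particles are used.

**Proposition 3.** Assume (A) or (B). There is $A_0>0$, depending only on $k$, such that the following holds if $\nabla V(0)=0$ and $D^2V(0)\preceq-A_0I$. There exist $\rho_1,\gamma_1>0$ such that, for every $N$ and $0<\gamma\le\gamma_1$, gradient descent on $F$ started in $B(0,\rho_1)^N$ sends all particles to $0$.

Korba et al. (2021, Lemma 9) show that a single particle is trapped at a nondegenerate critical point. Proposition 3, proved in Appendix A.7, shows that here a whole cloud is trapped. For example, take the IMQ kernel, $V=\frac12|x|^2+Ae^{-|x|^2}$ with $A$ large, and $\mu_0$ uniform on $B(0,\rho_1)$. KSD Descent converges to $\delta_0$, whereas Algorithm 1 is consistent from the same initial particles.

### 3.3 Related work

Our proofs use three known ideas. The quantity $\mathcal E$ is both the dissipation of KL along the KSD flow and the dissipation of $\frac12\mathrm{KSD}^2$ along the Langevin flow. This is the flow interchange principle of Matthes et al. (2009). The identity $L\mathcal A=\mathcal A\mathcal G$ is the adjoint of the commutation formula of Bakry–Émery theory (Bakry et al., 2014). Tracking the joint density of deterministic particles is the method of Banerjee et al. (2025), who obtained time-averaged rates for Stein Variational Gradient Descent (SVGD). We use a pathwise form of it, because our Lyapunov inequality holds only on a sublevel set of the loss.

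The closest local result is Theorem 1.4 of Chizat et al. (2026). It requires a positive, Sobolev-regular initial density, and its smallness threshold depends on that regularity. Proposition 7 below holds for empirical measures and requires only a small KSD. This allows us to apply it again at each temperature.

Logarajah et al. (2026) show that local minima of the weighted Gaussian MMD on the line are accurate once there are enough particles. Last-iterate guarantees for variants of SVGD have been obtained by adding Langevin noise (Banerjee & Kim, 2026), or with a kernel built from the Langevin generator on a compact manifold (Teolis & de Hoop, 2026).

## 4 Theoretical properties of the KSD near equilibrium

Throughout this section (A) or (B) holds, $\theta\in[0,1]$, and $\mu$ is an empirical measure. In both settings,

$$|D^jh(x)|\le Cw(x)\|h\|\qquad(h\in\mathcal H_k,\ 0\le j\le3).\tag{6}$$

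Hence weakly convergent sequences in $\mathcal H_k$ converge in $C^2_{\rm loc}$. Moreover, $V_\theta\ge c|x|^2-C$, so $\int\mathcal A_\theta h\,d\pi_\theta=0$ for all $h\in\mathcal H_k^d$.

### 4.1 Coercivity properties

**Lemma 4.** $\ \|\mu-\pi_\theta\|_*+\|(s_1-s_0)(\mu-\pi_\theta)\|_*\le C\,\mathrm{KSD}(\mu|\pi_\theta)$.

Since $\|(s_1-s_0)\pi_\theta\|_*\le C$, Lemma 4 and (1) bound the cost of a change of temperature:

$$\mathrm{KSD}(\mu|\pi_{\theta'})\le\mathrm{KSD}(\mu|\pi_\theta)+C|\theta'-\theta|\big(1+\mathrm{KSD}(\mu|\pi_\theta)\big).\tag{7}$$

The next lemma says that $\mathcal E$ is coercive up to a compact error. Set $\Lambda=\beta_0a(1-b)$ under (A) and $\Lambda=\infty$ under (B).

**Lemma 5.**
1. $\mathcal E_\theta(\mu)\ge-C\,\mathrm{KSD}^2(\mu|\pi_\theta)$.
2. Let $g_p\ne0$ be the function $g_{\mu_p}$ for the target $\pi_{\theta_p}$. If $g_p/\|g_p\|\to0$ weakly, then $\liminf_p\mathcal E_{\theta_p}(\mu_p)/\|g_p\|^2\ge\Lambda$.
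3. For $k,V$ as in (A), there is $\beta_*\in(0,1]$ such that, if $\beta_0\le\beta_*$, then $\mathcal E_0(\mu)\ge\frac\Lambda2\mathrm{KSD}^2(\mu|\pi_0)$ for every $\mu$.

The self-interaction of the particles is measured by $\Theta(X)=N^{-2}\sum_iw(x^i)^2\langle x^i\rangle^2$.

**Lemma 6.** We have $\Theta\le C_0F_\theta+Cm/N$, with $C_0=0$ under (A). Moreover, $\operatorname{tr}G\le C_1\Theta$ and

$$|\nabla F_\theta(X)|+\sup_{|Y-X|\le1}\|D^2F_\theta(Y)\|_{\rm HS}\le C\big(F_\theta(X)+\Theta(X)\big).$$

These lemmas are proved in Appendices A.2–A.4.

### 4.2 An energy gap for spurious minima

The dissipation $\mathcal D$ alone is not coercive at equilibrium (Korba et al., 2021, Theorem 7). It does, however, control the compact error left by $\mathcal E$.

**Proposition 7.** For every $0<\lambda<\Lambda$ there are $\varepsilon\in(0,1]$ and $M>0$ such that, for every $\theta$ and every empirical measure $\mu$,

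$$\mathrm{KSD}(\mu|\pi_\theta)\le\varepsilon\quad\Longrightarrow\quad\mathcal E_\theta(\mu)+M\mathcal D_\theta(\mu)\ge\lambda\,\mathrm{KSD}^2(\mu|\pi_\theta).$$

*Proof.* Otherwise there are $\mu_p,\theta_p$ with $0<\varepsilon_p=\mathrm{KSD}(\mu_p|\pi_{\theta_p})\to0$ and

$$\mathcal E_{\theta_p}(\mu_p)+p\,\mathcal D_{\theta_p}(\mu_p)<\lambda\varepsilon_p^2.$$

Put $h_p=g_p/\varepsilon_p$. Along a subsequence, $\theta_p\to\theta$ and $h_p\to h$ weakly. Lemma 5(1) gives

$$\int|\nabla\mathcal A_{\theta_p}h_p|^2d\mu_p=\mathcal D_{\theta_p}(\mu_p)/\varepsilon_p^2\to0.$$

By Lemma 4, $\mu_p\to\pi_\theta$ weakly, because $\mathcal H_k$ contains a dense subset of $C_0(\mathbb R^d)$. Also $\mathcal A_{\theta_p}h_p\to\mathcal A_\theta h$ in $C^1_{\rm loc}$. Inserting compactly supported cutoffs and passing to the limit, we find $\nabla\mathcal A_\theta h=0$. The constant $\mathcal A_\theta h$ has $\pi_\theta$-mean zero, so it vanishes. (This step is the argument of Korba et al., 2021, Lemma 8.)

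By (1) and Lemma 4,

$$\langle h_p,h\rangle=\frac1{\varepsilon_p}\int\mathcal A_{\theta_p}h\,d(\mu_p-\pi_{\theta_p})=\frac{\theta_p-\theta}{\varepsilon_p}\int(s_1-s_0)\cdot h\,d(\mu_p-\pi_{\theta_p})\to0.$$

Thus $h=0$, and Lemma 5(2) gives $\lambda\ge\Lambda$, a contradiction. ∎

Fix $\lambda=\Lambda/2$ under (A) and $\lambda=1+C_0C_1$ under (B), with the corresponding $\varepsilon$ and $M$. By Lemma 6, whenever $\mathrm{KSD}(\mu_X|\pi_\theta)\le\varepsilon$,

$$-\mathcal E_\theta+\operatorname{tr}G\le M\mathcal D_\theta-\lambda F_\theta+Cm/N.\tag{8}$$

Under (A) with $\theta=0$, Lemma 5(3) gives (8) for every $X$.

At a local minimum of $F_\theta$, (3) shows that $\mathcal D_\theta=0$ and that the left side of (8) is nonnegative. So every local minimum has either $F_\theta\le Cm/N$ or $F_\theta>\varepsilon^2/2$. Algorithm 1 succeeds because, after its first stage, it stays below all minima of the second kind.

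**Discussion.** Annealing makes KSD Descent consistent with a fixed kernel and finitely many temperatures. The constants in Theorem 2 come from compactness arguments, and we claim no bound on their dependence on $d$ or on the barriers of $V$. The theorem does not cover the Gaussian kernel, L-BFGS, or the singular posterior of independent component analysis. Nor does it show that two temperatures suffice, as they did in the experiment of Korba et al. (2021).

## Appendix A. Proofs

### A.1 Facts on the IMQ kernel

Write $\phi=\phi_b$. From $\phi(z)=\Gamma(b)^{-1}\int_0^\infty t^{b-1}e^{-t}e^{-t|z|^2/\sigma^2}dt$ we get

$$\hat\phi(\xi)=C\int_0^\infty t^{b-1-d/2}e^{-t-\sigma^2|\xi|^2/(4t)}dt=C'|\xi|^{b-d/2}K_{d/2-b}(\sigma|\xi|),$$

where $K$ is the modified Bessel function. So $\hat\phi$ is positive, integrable and radially decreasing. For $|\xi|\ge1$ it is comparable to $|\xi|^{b-(d+1)/2}e^{-\sigma|\xi|}$. Up to a fixed normalization, $\|h\|^2=\int|\hat h|^2/\hat\phi$ and $\|\nu\|_*^2=\int|\hat\nu|^2\hat\phi$.

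The same formulas give $\hat\phi_{b+1}\le C\langle\xi\rangle\hat\phi$. Hence $\phi$, $\phi_{b+1}$ and all their derivatives belong to $\mathcal H_k$. We use repeatedly the identity

$$z\cdot\nabla\phi(z)=-2b\,\phi(z)+2b\,\phi_{b+1}(z),\tag{9}$$

whose last term is positive definite. In Fourier variables, (9) shows that $|\xi|^{d-2b}\hat\phi(\xi)$ is radially nonincreasing.

**Lemma 8.** Assume (A), and let $q$ be $U$ or one of its derivatives. Then $q\in\mathcal H_k$, and multiplication by $q$ is bounded on $\mathcal H_k$. If $P_R$ is the projection onto frequencies $|\xi|\le R$, then $h\mapsto P_R(qh)$ is compact.

*Proof.* We have $|\hat q(\xi)|\le Ce^{-\rho'|\xi|}$ for some $\rho'>\sigma/2$, so $q\in\mathcal H_k$. Up to a constant, multiplication by $q$ is unitarily equivalent to the operator on $L^2$ with integral kernel

$$\hat\phi(\xi)^{-1/2}\,\hat q(\xi-\eta)\,\hat\phi(\eta)^{1/2}.$$

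This kernel is square integrable on $\{|\eta|\le1\}$. On $\{|\eta|>1\}$ it is bounded by $C\langle\xi-\eta\rangle^Ce^{-(\rho'-\sigma/2)|\xi-\eta|}$, and Young's inequality applies. This proves boundedness. The kernel is also square integrable on $\{|\xi|\le R\}$, which proves compactness. ∎

### A.2 Proof of Lemma 4

**Setting (A).** Let $\alpha>0$, and let $\nu$ be a signed measure with zero mass and all moments finite. We claim that

$$4\alpha(1-b)\|\nu\|_*^2\le\|\nabla\nu+\alpha x\nu\|_*^2,\qquad\alpha^2\|x\nu\|_*^2\le\|\nabla\nu+\alpha x\nu\|_*^2+2\alpha b\|\nu\|_*^2.\tag{10}$$

The Fourier transform of $\nabla\nu+\alpha x\nu$ is $i(\xi\hat\nu+\alpha\nabla\hat\nu)$. Fix a unit vector $e$ and put $v(t)=\hat\nu(te)$ and $p(t)=t^{d-1}\hat\phi(te)$. Then $|v(t)|\le Ct$, $tp(t)\to0$ as $t\to0$, and $-(p/t)'\ge2(1-b)p/t^2$. Integration by parts gives

$$\operatorname{Re}\int_0^\infty\frac pt\,\bar v\,(\alpha v'+tv)\ge\int_0^\infty p|v|^2+\alpha(1-b)\int_0^\infty\frac{p|v|^2}{t^2}.$$

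By Young's inequality, the left side is at most the last term plus $\frac1{4\alpha(1-b)}\int p|\alpha v'+tv|^2$. Integrating over $e$ proves the first bound in (10). The second follows from (9), since $-\Delta\phi$ is positive definite and, with $z=x-y$,

$$\|\nabla\nu+\alpha x\nu\|_*^2=\iint\big(\alpha^2x\cdot y\,\phi(z)+\alpha z\cdot\nabla\phi(z)-\Delta\phi(z)\big)d\nu(x)\,d\nu(y).$$

Now $V_\theta=\beta V$ for some $\beta\in[\beta_0,1]$. Take $\alpha=\beta a$ and $\nu=e^{\beta U}(\mu-\kappa\pi_\theta)$, with $\kappa$ chosen so that $\nu$ has zero mass. Then

$$\nabla\nu+\alpha x\nu=e^{\beta U}(\nabla\mu+\mu\nabla V_\theta).$$

By Lemma 8 and the exponential series, multiplication by $e^{\pm\beta U}$ is uniformly bounded on $\mathcal H_k$, and $\|e^{-\beta U}-1\|\le C$. So (10) gives $\|\nu\|_*+\|x\nu\|_*\le C\,\mathrm{KSD}(\mu|\pi_\theta)$. Moreover,

$$\mu-\pi_\theta=e^{-\beta U}\nu-(1-\kappa)\pi_\theta,\qquad|1-\kappa|=\Big|\int(e^{-\beta U}-1)\,d\nu\Big|\le C\|\nu\|_*.$$

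Thus the same bound holds with $\mu-\pi_\theta$ in place of $\nu$. Since $s_1-s_0=-(1-\beta_0)(ax+\nabla U)$, Lemma 8 concludes the proof.

**Setting (B).** Put $W=\langle x\rangle$. We have $\mathcal H_k=wH^r$, with

$$\|wh\|^2=\|h\|_r^2:=\sum_{|\alpha|\le r}c_\alpha\|\partial^\alpha h\|_{L^2}^2,$$

where the coefficients $c_\alpha>0$ come from expanding $(1+\sigma^2|\xi|^2)^r$. Let $\|\cdot\|_{-r}$ be the dual norm. Suppose a vector field $v$ has bounded derivatives of every positive order and $\langle x\rangle h\in H^{r+1}$. Then Leibniz's rule and one integration by parts give

$$|\langle h,v\cdot\nabla h\rangle_r|\le C\|h\|_r^2.\tag{11}$$

Let $z=w(\mu-\pi_\theta)$ and $v=\nabla V_\theta-\nabla W$, so that $\mathrm{KSD}(\mu|\pi_\theta)=\|\nabla z+vz\|_{-r}$. Expand the square. The cross term is $2\langle h,v\cdot\nabla h\rangle_r$ with $h=\phi*z$, and $\|h\|_r=\|z\|_{-r}$. By (11),

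$$\|\nabla z\|_{-r}^2+\|vz\|_{-r}^2\le\mathrm{KSD}^2(\mu|\pi_\theta)+C\|z\|_{-r}^2.$$

Write $\langle x\rangle=q+(qv)\cdot v$ with $q=\langle x\rangle/(1+|v|^2)$. Since $|v|\ge c|x|-C$, both $q$ and $qv$ are bounded together with all their derivatives. Hence

$$\|\nabla z\|_{-r}+\|\langle x\rangle z\|_{-r}\le C\big(\mathrm{KSD}(\mu|\pi_\theta)+\|z\|_{-r}\big).\tag{12}$$

We claim that $\|z\|_{-r}\le C\,\mathrm{KSD}(\mu|\pi_\theta)$. Otherwise, normalizing gives $\theta_p\to\theta$ and $z_p$ with $\|z_p\|_{-r}=1$ and $\|\nabla z_p+v_pz_p\|_{-r}\to0$. By (12) and Rellich's theorem, a subsequence converges in $H^{-r}$. Its limit solves $\nabla z+vz=0$, so it is a multiple of $w\pi_\theta$. Every $z_p$ annihilates $1/w\in H^r$, so the limit is zero, a contradiction. Therefore

$$\|\langle x\rangle w(\mu-\pi_\theta)\|_{-r}\le C\,\mathrm{KSD}(\mu|\pi_\theta).\tag{13}$$

The lemma follows, because $1/\langle x\rangle$ and $(s_1-s_0)/\langle x\rangle$ are bounded together with all their derivatives. ∎

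### A.3 Proof of Lemma 5

**Setting (A).** Let $g=g_\mu$ and $V_\theta=\beta V$. Each component of $g$ is $g_i=\phi*T_i$, where $T_i$ is a distribution with finite support. By (9) and Lemma 8, every term of $\mathcal G_\theta g$ lies in $\mathcal H_k^d$, so (4) applies. Symmetrizing in $x$ and $y$ and using (9),

$$\langle g_i,x\cdot\nabla g_i\rangle=\tfrac12(T_i\otimes T_i)\big[(x-y)\cdot\nabla\phi(x-y)\big]\ge-b\|g_i\|^2.$$

Partial derivatives are skew-symmetric on $\mathcal H_k$. Consequently

$$\mathcal E_\theta(\mu)\ge\|\nabla g\|^2+\beta a(1-b)\|g\|^2+\beta B(g),\qquad B(g)=\langle g,(\nabla U\cdot\nabla)g+D^2U\,g\rangle.\tag{14}$$

Write $D^2U\,g=\nabla(\nabla U\cdot g)-\sum_j\partial_jU\,\nabla g_j$. Skew-symmetry and Lemma 8 give $|B(g)|\le C_U\|g\|\|\nabla g\|$, where $C_U>0$ depends only on $k$ and $U$. Hence

$$\mathcal E_\theta(\mu)\ge\beta\big(a(1-b)-\beta C_U^2/4\big)\|g\|^2.$$

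This proves (1), and also (3) with $\beta_*=\min\{1,2a(1-b)/C_U^2\}$.

For (2), let $h_p=g_p/\|g_p\|$. Split the first argument of the inner product defining $B(h_p)$ into $P_Rh_p$ and $(1-P_R)h_p$. The second part has norm at most $\|\nabla h_p\|/R$. The adjoints of the compact operators of Lemma 8 send $h_p$ to zero in norm. So, for fixed $R$,

$$|B(h_p)|\le\big(C/R+o(1)\big)\big(1+\|\nabla h_p\|^2\big).$$

Insert this in (14), and let $p\to\infty$ and then $R\to\infty$.

**Setting (B).** Here $h=g_\mu/w$ is a finite combination of translates of $\phi$ and of its first derivatives. As $r>d/2+3$, it lies in $H^{r+2}$, and its derivatives decay exponentially. A direct computation gives

$$w^{-1}\mathcal G_\theta(wh)=\Delta h+(2\nabla W-\nabla V_\theta)\cdot\nabla h-Qh+\big(\Delta W+|\nabla W|^2-D^2V_\theta\big)h,$$

where $Q=\nabla V_\theta\cdot\nabla W\ge c\langle x\rangle-C$. The right side is in $H^r$, so (4) applies. The derivatives of $Q$ of positive order are bounded, because $|D^jW|\le C\langle x\rangle^{1-j}$. The last coefficient is bounded together with its derivatives. By Leibniz's rule and (11),

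$$\mathcal E_\theta(\mu)\ge\|\nabla h\|_r^2+c\sum_{|\alpha|\le r}\int\langle x\rangle|\partial^\alpha h|^2-C\|h\|_r^2.$$

This proves (1). If the ratio in (2) were bounded above along a subsequence, Rellich's theorem would make $g_p/\|g_p\|$ precompact in norm along it. This is impossible for unit vectors that tend weakly to zero. ∎

### A.4 Proof of Lemma 6

Let $u_i=w(x^i)\langle x^i\rangle/N$, so that $\Theta=\sum_iu_i^2$. Under (A), $\Theta=m/N$. Under (B), set

$$\psi_0(x)=\max_i\,u_ie^{-2|x-x^i|},$$

and let $\psi$ be its convolution with a fixed smooth, compactly supported probability density. Since $\log\psi_0$ is $2$-Lipschitz, $\psi\ge c\psi_0$ and $|D^j\psi|\le C\psi_0$ for $j\le r$. So $\|\psi\|_r^2\le C\Theta$. Also $\psi_0(0)\le C/N$, whence $\psi(x)\le Ce^{2|x|}/N$. By (13) and the Gaussian tails of $\pi_\theta$,

$$\Theta\le\sum_iu_i\psi_0(x^i)\le C\int w\langle x\rangle\psi\,d\mu_X\le C/N+C\sqrt{F_\theta\Theta}.$$

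This proves the first claim, as $m\ge1$.

By (1) and (6), the derivative of $g_{\mu_X}$ in $x^i$ has norm at most $Cu_i$. This gives $\operatorname{tr}G\le C_1\Theta$. It also gives $\Theta(Y)\le C\Theta(X)$ and $F_\theta(Y)\le C(F_\theta(X)+\Theta(X))$ for $|Y-X|\le1$. Finally, (6) implies $|\nabla f_\mu|+|D^2f_\mu|\le Cw\langle x\rangle\|g_\mu\|$. By (2),

$$|\nabla F_\theta|+\|D^2F_\theta\|_{\rm HS}\le C\sqrt{F_\theta\Theta}+\operatorname{tr}G,$$

and the last claim follows. ∎

### A.5 Proof of Theorem 2

Let $\tau=\gamma/N$, and let $X_l$, $0\le l\le\bar n=(J+1)n$, be the iterates. By (7), we can choose $J_0$ so that, for $J\ge J_0$, a KSD of at most $\varepsilon/2$ at one temperature is at most $\varepsilon$ at the next.

**Step 1: admissible configurations.** We choose a constant $E_0$ such that $F_0(X_0)\le E_0$ with probability at least $1-C/N$. Under (A), such a constant exists by Chebyshev's inequality, since $F_0\le Cm$. Under (B), $\mathbb EF_0(X_0)\le C/N$ by the Stein identity, and we take $E_0=\varepsilon^2/2$.

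Call $X$ *admissible* for stage $j$ if $m(X)\le N$ and $F_{j/J}(X)\le E_j$, where $E_j=\varepsilon^2/2$ for $j\ge1$. On admissible configurations, (8) holds and

$$F_\theta+\Theta\le C(F_\theta+m/N)\le C.$$

**Step 2: one iteration.** By Lemma 6, we can choose $\gamma_0$ so that every admissible $X$ satisfies $\gamma|\nabla F_\theta(X)|\le\frac12$, with $\gamma\|D^2F_\theta\|_{\rm HS}\le\frac12$ within distance $1$ of $X$. The update $X'=X-\gamma\nabla F_\theta(X)$ then has a positive Jacobian determinant, and

$$F_\theta(X')\le F_\theta(X)-\tfrac\tau2\mathcal D_\theta(\mu_X).\tag{15}$$

It is also injective on the admissible set. Indeed, two admissible points with the same image are within distance $1$, and $\gamma\nabla F_\theta$ is $\frac12$-Lipschitz on the segment between them.

Let $\Omega_l$ be the set of $X_0$ whose first $l$ updates all start from admissible configurations. On $\Omega_l$, let $\mathcal J_l$ be the Jacobian determinant of $X_0\mapsto X_l$, and define

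$$S_l=\frac1N\log\frac{\mu_0^{\otimes N}(X_0)}{\mathcal J_l},\qquad\Phi_l^\theta=S_l+\int V_\theta\,d\mu_{X_l}.$$

Suppose $X_l$ is admissible for the current $\theta$. Since $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$,

$$S_{l+1}-S_l\le\tau\Delta F_\theta+\tau\gamma\|D^2F_\theta\|_{\rm HS}^2.$$

Since $D^2V_\theta$ is bounded, the potential term increases by at most

$$-\tau\sum_i\nabla V_\theta(x^i)\cdot\nabla_{x^i}F_\theta+C\tau\gamma|\nabla F_\theta|^2.$$

By (3) and Lemma 6, with the right side evaluated at $X_l$,

$$\Phi_{l+1}^\theta-\Phi_l^\theta\le\tau\big(-\mathcal E_\theta+\operatorname{tr}G+C\gamma(F_\theta+m/N)\big).\tag{16}$$

Set $\Psi_l^\theta=\Phi_l^\theta+2MF_\theta(X_l)+C_2$, with $C_2$ chosen in Step 3. After decreasing $\gamma_0$, inequalities (8), (15) and (16) give

$$\Psi_{l+1}^\theta\le\Psi_l^\theta-\tfrac{\lambda\tau}2F_\theta(X_l)+C\tau\,m(X_l)/N.\tag{17}$$

**Step 3: a pathwise lower bound.** Choose $c_0>0$ with $V_\theta\ge2c_0|x|^2-C$, and let $q$ be the probability density proportional to $e^{-c_0|x|^2}$. The map $X_0\mapsto X_l$ is $C^1$ and injective on $\Omega_l$. A change of variables gives

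$$\mathbb E\big[\mathbf 1_{\Omega_l}e^{-NS_l}q^{\otimes N}(X_l)\big]\le\int_{\Omega_l}q^{\otimes N}(X_l)\,\mathcal J_l\,dX_0\le1.$$

Apply Markov's inequality and a union bound. Outside an event of probability at most $(\bar n+1)e^{-N}$, we have $S_l\ge\int\log q\,d\mu_{X_l}-1$ for every $l$ such that $X_0\in\Omega_l$. For a suitable $C_2$ this implies

$$\Psi_l^\theta\ge\Phi_l^\theta+C_2\ge c_0\,m(X_l)\qquad\text{for all }\theta,\text{ whenever }X_0\in\Omega_l.\tag{18}$$

From now on, constants may depend on $J$ and $\gamma$. Since $\bar n\le(J+1)N^2/\gamma$, the event on which (18) holds and $F_0(X_0)\le E_0$ has probability at least $1-C/N$. We work on this event. There $\Psi_0^0\le C$, because $d\mu_0/d\pi_0$ is bounded.

**Step 4: induction over the temperatures.** Suppose that all updates before stage $j$ started from admissible configurations. Suppose also that stage $j$ starts with $F_\theta\le E_j$ and $\Psi^\theta\le K_j$, where $\theta=j/J$ and $K_j$ is independent of $N$ and $n$. This holds for $j=0$.

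While the iterates remain admissible, (17) and (18) give

$$\Psi_{l+1}^\theta\le(1+C\tau/N)\Psi_l^\theta-\tfrac{\lambda\tau}2F_\theta(X_l).$$

As $n\tau=T\le N$, we get $\Psi^\theta\le CK_j$, and hence $m\le CK_j$ by (18). For $T$ large this is at most $T$, and so at most $N$. Together with (15), this shows that admissibility persists throughout the stage.

Summing over the stage gives

$$\tau\sum_lF_\theta(X_l)\le CK_j.\tag{19}$$

The loss is nonincreasing, so the stage ends with $F_\theta\le CK_j/T$. For $T$ large, the KSD is then at most $\varepsilon/2$, and the next stage starts with loss at most $E_{j+1}$. Since $|V-V_0|\le C\langle x\rangle^2$, changing the temperature increases $\Psi$ by at most $Cm+M\varepsilon^2$. So the induction continues with $K_{j+1}=C(K_j+1)$.

At $j=J$ we obtain $\mathrm{KSD}^2(\mu^{\rm out}|\pi)\le C/T$. Lemma 4 gives the bound on the MMD.

**Step 5: the improvement under (B).** By (19) and monotonicity, $F_1\le C/T$ throughout the second half of the last stage. Fix any $\lambda'>0$, and let $\varepsilon',M'$ be given by Proposition 7. For $T$ large, the proposition applies on this half. By (16) and Lemma 6,

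$$\Phi_{l+1}^1-\Phi_l^1\le\tau\big(M'\mathcal D_1-(2\lambda'-C)F_1+C/N\big),$$

with $C$ independent of $\lambda'$. We have $|\Phi_l^1|\le C$ by (18) and Step 4, and (15) gives $\tau\sum\mathcal D_1\le C/T$ on this half. Summing, for $2\lambda'>C$,

$$(2\lambda'-C)\,T\,F_1(X_{\bar n})\le C+CM'/T.$$

Letting $T\to\infty$ and then $\lambda'\to\infty$ shows that $TF_1(X_{\bar n})\to0$, uniformly on our event and in $N\ge T$. Lemma 4 again gives the same for the MMD. ∎

### A.6 Proof of Theorem 1

Since $k_\pi$ is smooth and $\mu_0$ has compact support, Picard iteration on the characteristics gives a unique local solution. The KSD is nonincreasing, and $|\nabla f_\mu(x)|\le C\langle x\rangle\,\mathrm{KSD}(\mu|\pi)$ by (6). So the support stays bounded on bounded time intervals and the solution is global. The same holds for the law of the particle system. This justifies the differentiations below.

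With $U=0$ and $\beta=a=1$, inequality (14) gives $\mathcal E(\mu)\ge(1-b)\mathrm{KSD}^2(\mu|\pi)$ for empirical measures. Both sides are double integrals of continuous kernels, so this extends to compactly supported $\mu$. Therefore

$$(1-b)\,t\,\mathrm{KSD}^2(\mu_t|\pi)\le\int_0^t\mathcal E(\mu_u)\,du=H_0-\mathrm{KL}(\mu_t|\pi)\le H_0.$$

The bound on the MMD is (10) with $\nu=\mu_t-\pi$ and $\alpha=1$.

Now let $b=\frac12$ and $\sigma=1$. Then $k_\pi=x\cdot y\,\phi+z\cdot\nabla\phi-\Delta\phi$ with $z=x-y$, and $\phi(z)=1-\frac12|z|^2+\frac38|z|^4+O(|z|^6)$. Hence

$$\nabla_1\cdot\nabla_2k_\pi(x,x)=d\,(|x|^2+3d+9).$$

Let $H(t)=N^{-1}\mathrm{KL}(\mathrm{Law}(X_t)|\pi^{\otimes N})$ and $e(t)=\mathbb E\,\mathrm{KSD}^2(\mu_{X_t}|\pi)$. The variational formula for KL, applied to $\frac14\sum_i|x^i|^2$, gives $\mathbb E\int|x|^2d\mu_{X_t}\le4H+2d$. By Liouville's formula and (3),

$$H'=\mathbb E[-\mathcal E+\operatorname{tr}G]\le-\tfrac12e+\kappa\Big(H+\frac{5d+9}4\Big),\qquad\kappa=\frac{4d}N.$$

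Multiply by $\exp(-\kappa t)$ and integrate. Since $H\ge0$ and $e$ is nonincreasing,

$$\frac{e(t)}2\cdot\frac{1-\exp(-\kappa t)}\kappa\le H_0+\frac{5d+9}4.$$

We conclude with $(1-\exp(-\kappa t))/\kappa\ge t/(1+\kappa t)$ and $5d+9\le14d$. ∎

### A.7 Proof of Proposition 3

Since $s(0)=0$,

$$k_\pi(0,y)=s(y)\cdot\nabla_1k(0,y)+\nabla_1\cdot\nabla_2k(0,y).$$

The last term is even in $y$ and independent of $V$. For both kernels, $\nabla_1k(0,y)=\kappa y+o(|y|)$ with $\kappa>0$. So $k_\pi(0,\cdot)$ has zero gradient at $0$, and its Hessian there is $-2\kappa D^2V(0)$ plus a matrix depending only on $k$. Choose $A_0$ so that this Hessian is at least $2I$. Then choose $\rho_2>0$ such that $D_y^2k_\pi(x,y)\succeq I$ for $|x|,|y|\le\rho_2$.

By (2), $I\preceq ND^2F\preceq CI$ on the convex set $\{\max_i|x^i|\le\rho_2\}$, and $\nabla F(0)=0$. Let $\gamma_1=1/C$ and $\tau=\gamma/N$. An update $X\mapsto X'$ from this set satisfies

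$$|X'|\le(1-\tau)|X|,\qquad|x'^i|\le(1-\tau)|x^i|+\tau|\nabla f_{\mu_X}(0)|.$$

Moreover, $|\nabla f_{\mu_X}(0)|\le C'|X|/\sqrt N$ for some $C'\ge1$. Take $\rho_1=\rho_2/C'$. By induction, iterates started in $B(0,\rho_1)^N$ satisfy $|X|/\sqrt N\le\rho_1$ and $\max_i|x^i|\le\rho_2$ at every step. They therefore converge geometrically to $0$. ∎
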